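\documentclass[a4paper]{ieeeconf}

\usepackage{times,mathptmx}
\usepackage{latexsym,amsmath,amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\newtheorem{ex}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{\LARGE \bf
The Second Erdmann Condition on Time Scales:\\
A Sharp Long-Horizon Estimate for Global Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

%-----------------------------------------

\begin{abstract}
In the classical calculus of variations, the energy of an autonomous
problem is constant along minimizers. On time scales this second Erdmann
condition fails, and we determine by how much. Let the time scale have
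length $T\ge1$ and graininess at most $h\le1/2$. Let the Lagrangian be
$C^2$ and uniformly convex in the velocity, with derivative bounds that
are uniform in the state. We prove that along global minimizers of
bounded speed the energy varies by $O(\sqrt h\log(1+T\sqrt h))$. We then
construct a single smooth mechanical Lagrangian that attains this order
on suitable finite time scales, for all small $h$ and all $T$ with
$\sqrt h\log(1+T\sqrt h)\le1$. As an application, for mechanical
Lagrangians with a periodic potential and bounded mean velocity we obtain
estimates independent of $T$. In dimension one their sharp order is
$\min\{hT,\sqrt h\}$.
\end{abstract}

%-----------------------------------------

\section{INTRODUCTION}

The calculus on time scales treats continuous, discrete and hybrid
models of time in one language \cite{BP}. Its calculus of variations
goes back to Bohner \cite{Bohner} and to Hilscher and Zeidan \cite{HZ}.
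Necessary conditions that come from varying the state, such as the
Euler-Lagrange equation, carry over to every time scale. Conditions that
come from varying time are more delicate, because a reparametrization
moves the time scale itself. This paper concerns the best known of them,
conservation of energy.

Let $\T$ be a compact time scale with $a=\min\T$ and $b=\max\T$.
Throughout, its length $T$ and its graininess $\mu$ satisfy
\[
T=b-a\ge1,\qquad \mu\le h\le\tfrac12 .
\]
Given $L=L(x,v)\in C^2(\R^n\times\R^n)$, we study the autonomous problem
\begin{equation}
\label{problem}
I[q]=\int_a^b L(q^\sigma(t),q^\Delta(t))\,\Delta t
\longrightarrow\min_{q\in\mathcal D},
\end{equation}
where $\mathcal D$ consists of the $q\in \mathrm C^1_{rd}(\T,\R^n)$ with
$q(a)=q_a$ and $q(b)=q_b$. By a \emph{minimizer} we always mean a global
one. The \emph{energy} of $q$ is the function
\[
E=L_v(q^\sigma,q^\Delta)\cdot q^\Delta-L(q^\sigma,q^\Delta)
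\]
on $\T^\kappa$, and we write $\osc E=\sup E-\inf E$.

When $\T$ is an interval, the second Erdmann condition says that
$\osc E=0$ along minimizers. Bartosiewicz, Martins and Torres \cite{BMT}
stated a second Euler-Lagrange equation on time scales and deduced that
$\osc E=0$ on every $\T$. Anerot, Cresson and Pierret \cite{ACP} showed
numerically that the associated Noether quantity need not be conserved.
They questioned the equation and gave a conservation law containing an
integral term; see also \cite{ACHP} and the reply \cite{Torres}. Exact
conservation indeed fails on a time scale with three points
(Example~\ref{ex:three}). The paper \cite{BMT} also records a suggestion
of Vinter, that its equation should bear on the asymptotics of time
discretization. We take up the resulting quantitative question: how
large can $\osc E$ be, in terms of $h$ and $T$?

Summing local errors gives $\osc E=O(hT)$ along any extremal of bounded
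speed. On \emph{uniform} grids much more is known. For analytic data and
orbits in a compact set, backward error analysis gives $\osc E=O(h)$ up
to times $e^{c/h}$ \cite{BG}, \cite[Ch.~IX]{HLW}. Variable steps destroy
this behavior \cite{CS,Skeel}, and an extremal can gain a unit of energy
in time $O(1/h)$ (Example~\ref{ex:extremal}). We know of no earlier
estimate that improves on linear growth in $T$ on arbitrary time scales.

Our main results show that for minimizers the correct order is
\begin{equation}
\label{omega}
\omega(h,T)=\sqrt h\,\log\bigl(1+T\sqrt h\bigr).
\end{equation}
We use the following hypothesis, with constants $A,R\ge1$.

\smallskip
\noindent\textbf{(H)} On $\R^n\times\{|v|\le2R\}$, the norms of
$L_x$, $L_{xx}$, $L_{xv}$ and $L_{vv}$ are at most $A$, and
$L_{vv}\ge A^{-1}\mathrm{Id}$.
\smallskip

Under (H), every minimizer with $|q^\Delta|\le R$ satisfies
$\osc E\le C\omega(h,T)$, however irregular $\T$ may be
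(Theorem~\ref{thm:upper}). Conversely, there is one smooth potential $V$
on $\R$, bounded with all its derivatives, such that for
\begin{equation}
\label{mech}
L(x,v)=\tfrac12|v|^2-V(x),
\end{equation}
for all small $h$ and all $T$, some finite time scale of length at most
$T$ and some boundary values force $\osc E\ge c\min\{1,\omega(h,T)\}$
along every minimizer (Theorem~\ref{thm:lower}). So the shortest horizon
on which a time scale can change the energy of a minimizer by a small
fixed amount has logarithm of order $h^{-1/2}$. Both theorems are proved
in Section~\ref{sec:MR}, after the preliminaries of
Section~\ref{sec:prel}.

In Section~\ref{sec:appl} we treat \eqref{mech} with a periodic
potential and bounded mean velocity. There
$\osc E=O(\sqrt h\log(1/h))$ for all horizons. For $n=1$, which includes
the pendulum, the sharp order is $\min\{hT,\sqrt h\}$.

The closest earlier work is by Khanin, Khmelev and Sobolevskii
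\cite{KKS}. They proved that in continuous time a bounded time-dependent
potential can accelerate a minimizer to speed of order $\log T$, and no
further. We owe two ideas to them: a minimizer gains only a fixed amount
each time the horizon doubles, and a lower bound should come from
confining it near a curve whose speed changes logarithmically. They
confine it with a moving potential. Here the Lagrangian is fixed and
autonomous, so the confinement has to come from the spacing of the points
of $\T$. We also use the classical method of inner variations and, in
Section~\ref{sec:appl}, cutting and pasting of the kind familiar from
Aubry-Mather theory \cite{Mather}.

%-----------------------------------------

\section{PRELIMINARIES ON TIME SCALES}
\label{sec:prel}

Our notation is that of \cite{BP}. The forward jump is
$\sigma(t)=\inf\{s\in\T:s>t\}$, with $\sigma(b)=b$. The graininess is
$\mu(t)=\sigma(t)-t$, and $q^\sigma=q\circ\sigma$. The set $\T^\kappa$
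is $\T\setminus\{b\}$ if $b$ is isolated in $\T$, and $\T$ otherwise.
The class $\mathrm C^1_{rd}$ consists of the functions with an
rd-continuous delta derivative. Such functions are Lipschitz.

The components of $[a,b]\setminus\T$ are called \emph{gaps}, or
\emph{steps} when $\T$ is finite. Every closed subinterval of $[a,b]$ of
length $h$ meets $\T$. For $t\in[a,b]$ put
\[
t^-=\max(\T\cap[a,t]),\qquad t^+=\min(\T\cap[t,b]).
\]
We extend every function $q$ on $\T$ affinely across the gaps, and keep
the name $q$ for the extension. If $q\in\mathrm C^1_{rd}$, then
$\dot q(t)=q^\Delta(t^-)$ almost everywhere. For rd-continuous $g$ one
has $\int_a^bg(t)\Delta t=\int_a^bg(t^-)\,dt$ \cite{CV}. Hence
\begin{equation}
\label{Lebesgue}
I[q]=\int_a^bL(q(t^+),\dot q(t))\,dt .
\end{equation}
This formula defines $I$ for all Lipschitz functions on $\T$.

A minimizer in $\mathcal D$ also minimizes among Lipschitz functions $y$
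with the same boundary values. To see this, choose $f_j\in C^1[a,b]$
with these boundary values and $\dot f_j\to\dot y$ boundedly and almost
everywhere. Then $f_j|_\T\in\mathcal D$, and $I[f_j|_\T]\to I[y]$ by
dominated convergence.

\begin{theorem}[Euler-Lagrange equation \cite{Bohner,HZ}]
If $q$ is a minimizer of \eqref{problem}, then for all $s,t\in\T^\kappa$
\begin{equation}
\label{EL}
L_v(q^\sigma,q^\Delta)\Big|_s^t
=\int_s^tL_x(q^\sigma(\tau),q^\Delta(\tau))\,\Delta\tau .
\end{equation}
\end{theorem}

Solutions of \eqref{EL} are called \emph{extremals}. For an interval $Q$
with endpoints in $\T$, we write $I_Q$ for the integral \eqref{Lebesgue}
over $Q$, and
\[
J_Q[f]=\int_QL(f(t),\dot f(t))\,dt
\]
for the classical action.

\begin{lemma}
\label{lem:compare}
Assume (H), and let $f:Q\to\R^n$ be Lipschitz with $|\dot f|\le2R$. Then
\[
I_Q[f|_\T]\le J_Q[f]+2ARh|Q| .
\]
If $f$ is affine on the gaps, then also
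$J_Q[f]\le I_Q[f|_\T]+2ARh|Q|$. In particular, if $q$ is a minimizer
with $|q^\Delta|\le2R$ that agrees with $f$ at the endpoints of $Q$, then
\begin{equation}
\label{almost}
J_Q[q]\le J_Q[f]+4ARh|Q| .
\end{equation}
\end{lemma}

\begin{proof}
The function $f$ and the extension of $f|_\T$ agree on $\T\cap Q$, so
their derivatives agree almost everywhere there. By Jensen's inequality,
a gap $(s,t)$ contributes at most $\int_s^tL(f(t),\dot f(\tau))\,d\tau$
to $I_Q$, with equality if $f$ is affine on it. Replacing $f(t)$ by
$f(\tau)$ changes the integrand by at most $2ARh$.
\end{proof}

From now on $\eps=\sqrt h$. The letters $C$ and $c$ denote positive
constants that may change from line to line. They, and the constants in
$O(\cdot)$, never depend on $h$, $T$ or $\T$.

%-----------------------------------------

\section{MAIN RESULTS}
\label{sec:MR}

Besides $E$ we use the classical energy of the extension of $q$,
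\[
H(t)=L_v(q(t),\dot q(t))\cdot\dot q(t)-L(q(t),\dot q(t)).
\]
Its mean over an interval $Q$ is denoted by $H_Q$. If (H) holds and
$|q^\Delta|\le R$, then
\begin{equation}
\label{HE}
|H(t)-E(t^-)|\le Ch\quad\text{for almost every }t .
\end{equation}
We begin with the linear estimate, which does not use minimality.

\begin{lemma}
\label{lem:drift}
Assume (H), and let $q$ be an extremal with $|q^\Delta|\le R$. Then,
with $C=C(A,R)$,
\[
|E(t)-E(s)|\le Ch(1+|t-s|),\qquad s,t\in\T^\kappa .
\]
\end{lemma}

\begin{proof}
First let $0<t-s\le2h$. Write $(x_0,v_0)$ and $(x_1,v_1)$ for the values
of $(q^\sigma,q^\Delta)$ at $s$ and $t$, and put $p_i=L_v(x_i,v_i)$. We
have $x_1-x_0=O(h)$, and $p_1-p_0=O(h)$ by \eqref{EL}. Uniform convexity
then gives $v_1-v_0=O(h)$. The same holds with $t$ replaced by any point
of $\T\cap[s,t]$. Therefore
\begin{align*}
p_1-p_0&=(t-s)L_x(x_0,v_0)+O(h^2),\\
x_1-x_0&=(\sigma(t)-\sigma(s))v_0+O(h^2).
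\end{align*}
Expanding $L(x_0,v_0)$ about $(x_1,v_1)$, we find
\begin{align*}
E(t)-E(s)&=(p_1-p_0)\cdot v_0\\
&\quad-L_x(x_1,v_1)\cdot(x_1-x_0)+O(h^2)\\
&=(\mu(s)-\mu(t))\,L_x(x_0,v_0)\cdot v_0+O(h^2).
\end{align*}
So $\tilde E=E+\mu L_x(q^\sigma,q^\Delta)\cdot q^\Delta$ changes by
$O(h^2)$ from $s$ to $t$. Arbitrary $s<t$ can be joined in $\T$ by at
most $1+(t-s)/h$ moves of length at most $2h$. Since $\tilde E-E=O(h)$,
the lemma follows.
\end{proof}

For minimizers, the mean oscillation of the energy admits a bound that
does not depend on the horizon at all.

\begin{theorem}[approximate second Erdmann condition]
\label{thm:upper}
Assume (H), and let $q$ be a minimizer of \eqref{problem} with
$|q^\Delta|\le R$. There is $C=C(A,R)$ such that, for every interval
$Q\subset[a,b]$ with $|Q|\ge1$,
\begin{gather}
\frac1{|Q|}\int_Q|H-H_Q|\,dt\le C\sqrt h,\label{BMO}\\
|E(t)-H_Q|\le C\omega(h,|Q|),\quad t\in Q\cap\T^\kappa.\label{pointwise}
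\end{gather}
In particular, $\osc E\le 2C\omega(h,T)$.
\end{theorem}

\begin{proof}
On $Q$, let $\varphi$ be $\operatorname{sign}(H-H_Q)$ minus its mean
over $Q$. Put $\varphi=0$ elsewhere. Then
\[
|\varphi|\le2,\quad\int_Q\varphi=0,\quad
\int_Q\varphi H=\int_Q|H-H_Q| .
\]
Set $\lambda=1+\eps\varphi/4\in[\frac12,\frac32]$ and
$\theta(t)=a+\int_a^t\lambda$. The map $\theta$ is a bi-Lipschitz
homeomorphism of $[a,b]$ and is the identity outside $Q$. The function
$f=q\circ\theta^{-1}$ satisfies $|\dot f|\le2R$.

For $|v|\le R$, the function $\lambda\mapsto\lambda L(x,v/\lambda)$ has
derivative $L-L_v\cdot v$ at $\lambda=1$. Its second derivative is at
most $8AR^2$ for $\lambda\ge\frac12$. Let $\tilde Q$ be the smallest
closed interval with endpoints in $\T$ that contains $Q$, so that
$|\tilde Q|\le2|Q|$. A change of variables gives
\begin{align*}
J_{\tilde Q}[f]-J_{\tilde Q}[q]
&=\int_Q\bigl(\lambda L(q,\dot q/\lambda)-L(q,\dot q)\bigr)dt\\
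&\le-\frac\eps4\int_Q|H-H_Q|\,dt+Ch|Q| .
\end{align*}
By \eqref{almost} the left side is at least $-Ch|Q|$. This proves
\eqref{BMO}.

If $\eps|Q|\le1$, then $\omega(h,|Q|)\ge h|Q|\log2$, and
\eqref{pointwise} follows from Lemma~\ref{lem:drift} and \eqref{HE}.
Otherwise let $k=\lceil\log_2(\eps|Q|)\rceil$. Repeated bisection gives
intervals $Q=Q_0\supset\dots\supset Q_k\ni t$. For $i<k$ we have
$|Q_i|>1$, so \eqref{BMO} yields
\[
|H_{Q_{i+1}}-H_{Q_i}|\le\frac2{|Q_i|}\int_{Q_i}|H-H_{Q_i}|\,dt\le C\eps .
\]
Since $|Q_k|\le1/\eps$, Lemma~\ref{lem:drift} and \eqref{HE} give
$|E(t)-H_{Q_k}|\le C\eps$. Hence
$|E(t)-H_Q|\le C\eps(k+1)\le C\omega(h,|Q|)$.
\end{proof}

For mechanical Lagrangians, the speed bound follows from the boundary
data.

\begin{definition}
A \emph{bounded potential} is a function $V\in C^2(\R^n)$ with
$|V|,|\nabla V|,|\nabla^2V|\le A$ for some $A\ge1$.
\end{definition}

For such a potential, \eqref{mech} satisfies (H) with every $R$, and
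$E=\frac12|q^\Delta|^2+V(q^\sigma)$. On a finite time scale minimizers
exist, by coercivity.

\begin{corollary}[mechanical Lagrangians]
\label{cor:mech}
Let $L$ be given by \eqref{mech} with a bounded potential, and let
$|q_b-q_a|\le RT$. There are $c_0,C>0$, depending only on $A$ and $R$,
such that if $\omega(h,T)\le c_0$, then every minimizer satisfies
\[
|q^\Delta|\le C,\qquad\osc E\le C\omega(h,T).
\]
\end{corollary}

\begin{proof}
Let $M=\max\{1,\sup|q^\Delta|\}$. The function $q/M$ has speed at most
$1$ and is a minimizer for the potential $M^{-2}V(Mx)$. The first and
second derivatives of this potential are bounded by $A$. By
Theorem~\ref{thm:upper}, $\osc E\le C_1M^2\omega(h,T)$ with $C_1=C_1(A)$.

Comparison with the affine function gives $\inf E\le R^2/2+3A$. If
$M>1$, then $\sup E\ge M^2/2-A$. For $c_0=1/(4C_1)$ these inequalities
imply $M^2\le2R^2+16A$.
\end{proof}

We turn to lower bounds. Let $n=1$, and let $L$ be given by \eqref{mech}
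with a bounded potential. We need two identities.

For the first, let $e\in C^1(\R)$ be bounded, with
$\inf e\ge\sup V+\frac12$. Let $\gamma:\R\to\R$ solve
\begin{equation}
\label{gamma}
\dot\gamma(t)=\sqrt{2\bigl(e(t)-V(\gamma(t))\bigr)},
\end{equation}
and put $w=\dot\gamma\ge1$. Every Lipschitz function $f$ on $[0,D]$ with
$f(0)=\gamma(0)$ can be written as $f(t)=\gamma(t+z(t))$, with $z$
Lipschitz and $z(0)=0$. With $y=t+z(t)$ we have
\[
L(f,\dot f)=\tfrac12w(y)^2\dot z^2-e(y)+w(y)^2\dot y .
\]
Integrating,
\begin{multline}
\label{calib}
J_{[0,D]}[f]=\int_0^D\Bigl(\tfrac12w(t+z)^2\dot z^2-e(t+z)\Bigr)dt\\
+\int_0^{D+z(D)}w(y)^2\,dy .
\end{multline}
The last term depends only on the endpoint of $f$.

For the second, let $q$ be an extremal on a finite time scale, and put
$G=\frac12(q^\Delta)^2+V(q)$. Equation \eqref{EL} reads
$q^\Delta(\sigma(t))=q^\Delta(t)-\mu(t)V'(q^\sigma(t))$. By Taylor's
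formula, whenever $t,\sigma(t)\in\T^\kappa$,
\begin{multline}
\label{increment}
G(\sigma(t))-G(t)\\
=\frac{\mu(t)^2}2\Bigl(V'(q^\sigma(t))^2-V''(\xi)\,q^\Delta(t)^2\Bigr)
\end{multline}
for some $\xi$ between $q(t)$ and $q^\sigma(t)$.

\begin{proposition}[short horizons]
\label{prop:short}
Let $V$ be a bounded potential on $\R$ that coincides on $(-\infty,0]$
with a nonconstant periodic function. There are $c_1,h_1,R_1>0$ with the
following property. If $h\le h_1$ and $1\le T\le c_1/\sqrt h$, then
there are a finite time scale of length $T$ with $\mu\le h$, and
boundary values with $|q_b-q_a|\le R_1T$, for which every minimizer
satisfies $\osc E\ge c_1hT$.
\end{proposition}

\begin{proof}
Let $P$ be a period. In \eqref{gamma} take $e$ constant and so large
that $\sqrt{2(e-V)}\ge\max\{1,2P\}$. Put $R_1=\sup\sqrt{2(e-V)}$, and
take the solution with $\gamma(T)=-1$. Choose $x_0$ and
$\delta\in(0,1)$ such that $V''(x)\le-\delta$ whenever $x\le0$ lies
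within $2\delta$ of $x_0+P\Z$.

In each unit of time $\gamma$ covers at least two periods. It therefore
spends a time interval of length at least $2\delta/R_1$ within $\delta$
of $x_0+P\Z$. So for small $h$ there are nonoverlapping closed intervals
of length $h$ in $(0,T)$, of total length at least $cT$, on which
$\gamma$ is within $\delta$ of $x_0+P\Z$. These are the \emph{long}
steps of $\T$. Divide the rest of $[0,T]$ into \emph{short} steps of
length at most $h^2$. Take $q_a=\gamma(0)$ and $q_b=\gamma(T)$.

Let $q(t)=\gamma(t+u(t))$ be a minimizer. We may assume $c_1\le1$. Then
$\omega(h,T)\le hT\le\eps$, and Corollary~\ref{cor:mech} gives
$|q^\Delta|\le C$ for small $h$. By \eqref{calib} and \eqref{almost},
\[
\frac12\int_0^T\dot u^2\,dt\le J_{[0,T]}[q]-J_{[0,T]}[\gamma]\le ChT .
\]
Hence $|u|\le C\eps T\le Cc_1$, and $|q-\gamma|\le\delta$ if $c_1$ is
small. It follows that $V''(\xi)\le-\delta$ in \eqref{increment} on
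every long step.

Let $\Omega$ be the union of the long steps. Since
$\dot q^2\ge(1+\dot u)^2\ge\frac12-\dot u^2$, we have
$\int_\Omega\dot q^2\ge cT$ for small $h$. Summing \eqref{increment}
gives
\[
G(\max\T^\kappa)-G(0)\ge\frac{\delta h}2\int_\Omega\dot q^2\,dt-Ch^2T
\ge chT .
\]
The first and last steps are short, so $E-G=O(h^2)$ at both points.
Decreasing $c_1$ and $h_1$ finishes the proof.
\end{proof}

The next theorem shows that the logarithm in \eqref{omega} is necessary.
Its proof uses steps of lengths $h$ and $h/2$ to reward trajectories
that cross the bumps of a potential at prescribed times. The bumps are
arranged in groups so that, on each dyadic range of times, a trajectory
that is noticeably early or late loses too much of the reward. The
prescribed times are those of a motion whose energy grows by a multiple
of $\sqrt h$ whenever time doubles.

\begin{theorem}[sharpness]
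\label{thm:lower}
There are a function $V\in C^\infty(\R)$, bounded together with each of
its derivatives, and constants $c,h_0,R>0$ with the following property.
For every $0<h\le h_0$ and $T\ge1$ there are a finite time scale with
$\mu\le h$ and $1\le b-a\le T$, and boundary values with
$|q_b-q_a|\le R(b-a)$, such that every minimizer for the Lagrangian
\eqref{mech} satisfies
\[
\osc E\ge c\min\{1,\omega(h,T)\}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the potential.} Fix the constants
\[
K=2^{-8},\qquad\eta=2^{-27},\qquad\alpha=2^{-18}.
\]
Fix a smooth function $\beta$ supported in $(0,2)$ with
$0\le\beta\le\beta(1)=\frac12$. Fix also a smooth function $\chi$ with
$\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and
$0\le\chi'\le2$.

For an integer $r\ge1$, put $\eps=2^{-r}$, $h=\eps^2$ and
\begin{gather*}
m_0=r+28,\qquad m_1=m_0+(\alpha\eps)^{-1},\\
d_m=\eta\eps2^m,\qquad P_m=K\eps2^m .
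\end{gather*}
For $m\ge m_0$, the numbers $d_m$ and $P_m/4$ are even integers with
$2\le d_m\le P_m/4$, and $P_m$ divides $2^m$. Define
\[
e_r(y)=1+\alpha\eps\sum_{m=m_0}^{m_1-1}\chi(2^{-m}y-1).
\]
This function is nondecreasing, takes values in $[1,2]$, and satisfies
\begin{equation}
\label{eprop}
\begin{gathered}
e_r'(y)\le4\alpha\eps/y\quad(y>0),\\
e_r(2^m)=1+\alpha\eps(m-m_0)\quad(m_0\le m\le m_1).
\end{gathered}
\end{equation}

For $m_0\le m<m_1$, divide $[2^m,2^{m+1}]$ into \emph{cells} of length
$P_m$. Let $S_r$ be the set of even integers $j$ such that $[j,j+2]$
lies in the closed middle half of a cell. Put
\begin{gather*}
U_r(y)=\sum_{j\in S_r}\beta(y-j),\\
\gamma_r(y)=\int_0^y\sqrt{2(e_r-U_r)},\qquad
V_r=U_r\circ\gamma_r^{-1}.
\end{gather*}
We have $1\le\gamma_r'\le2$, and each derivative of $e_r$ and $U_r$ is
bounded uniformly in $r$. The same is therefore true of each derivative
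of $V_r$. The support of $V_r$ lies in $(0,X_r)$, where
$X_r=\gamma_r(2^{m_1})$. With $x_1=0$ and $x_{r+1}=x_r+X_r$, define
\[
V(x)=\sum_{i\ge1}\beta(x+2i)+\sum_{r\ge1}V_r(x-x_r).
\]
The supports are disjoint. Thus $0\le V\le\frac12$, each derivative of
$V$ is bounded, and Proposition~\ref{prop:short} applies to $V$.

\emph{Step 2: the time scale.} Fix a large $r$, and write $e=e_r$ and
$S=S_r$. Let $\gamma$ solve \eqref{gamma} with $\gamma(0)=x_r$, and put
$U=V\circ\gamma$. By uniqueness, $\gamma=x_r+\gamma_r$ and $U=U_r$ on
$[0,2^{m_1}]$. On all of $\R$ we have $1\le w\le2$,
$0\le U\le\frac12$ and $|U''|\le C$.

Let $M$ be an integer with $m_0+3\le M\le m_1$. We obtain
$\T\subset[0,2^M]$ by dividing each interval $[j,j+1]$, $0\le j<2^M$,
into steps of length $h$ if $j\in S$, and of length $h/2$ otherwise. The
boundary values are $\gamma(0)$ and $\gamma(2^M)$. Let
$q(t)=\gamma(t+u(t))$ be any minimizer, so that $u(0)=u(2^M)=0$.

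\emph{Step 3: a comparison inequality.} Let $D\le2^M$ be a positive
integer, and put $B=\int_0^D\dot u^2\,dt$. Sums over $j$ will run over
$j\in S$ with $j<D$. For Lipschitz $z$ on $[0,D]$ define
\[
\pi_j[z]=\tfrac12-U\bigl(j+1+z(j+1)\bigr)+U\bigl(j+z(j)\bigr)\in[0,1]
\]
and
\begin{multline*}
F[z]=\int_0^D\Bigl(\tfrac12w(t+z)^2\dot z^2-e(t+z)+e(t)\Bigr)dt\\
+\frac h4\sum_j\pi_j[z].
\end{multline*}
Suppose that $z$ is affine on each step, $|\dot z|\le1$, $z(0)=0$ and
$z(D)=u(D)$. We claim that
\begin{equation}
\label{Fcomp}
F[u]\le F[z]+Ch^2(D+B).
\end{equation}

Let $t_0<t_1<\cdots$ be the points of $\T\cap[0,D]$. For any function
$g$, the choice of steps gives
\begin{multline}
\label{trap}
\sum_i\mu(t_i)g(t_{i+1})=\sum_i\mu(t_i)\frac{g(t_i)+g(t_{i+1})}2\\
+\frac h4\bigl(g(D)-g(0)\bigr)+\frac h4\sum_j\bigl(g(j+1)-g(j)\bigr).
\end{multline}
The first sum on the right is the trapezoidal rule for $\int_0^Dg$.

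For $g=V\circ q$, we have $g''=V''(q)\dot q^2$ on each step, where
$\dot q$ is constant. Since $\dot q^2\le8(1+\dot u^2)$, the error of the
rule is $O(h^2(D+B))$. By \eqref{calib} and \eqref{trap},
\[
I_{[0,D]}[q]=F[u]+\Gamma+O\bigl(h^2(D+B)\bigr),
\]
where $\Gamma$ depends on $u$ only through $u(D)$.

For $f(t)=\gamma(t+z(t))$ and $g=V\circ f=U(t+z)$, we have $|g''|\le C$
on each step, so the error is $O(h^2D)$. By Jensen's inequality, the
kinetic term of $f|_\T$ is at most that of $f$. Thus
\[
I_{[0,D]}[f|_\T]\le F[z]+\Gamma+Ch^2D .
\]
Minimality of $q$ now gives \eqref{Fcomp}.

\emph{Step 4: confinement at every scale.} We show by downward induction
that for each $m$ with $m_0\le m\le M$ there is an integer $D_m$ with
\begin{equation}
\label{check}
2^m\le D_m\le\min\{2^{m+1},2^M\},\quad|u(D_m)|\le d_m .
\end{equation}
We start with $D_M=2^M$. Suppose that $m_0\le m<M$ and that $D_{m+1}$
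has been found. We apply Step 3 with $D=D_{m+1}\le2^{m+2}$.

Put $N=\eta2^m=d_m/\eps$, which is an integer. Let $z=0$ on $[0,D-N]$,
and let $z$ be affine on $[D-N,D]$ with $z(D)=u(D)$. Since
$|u(D)|\le2\eps N$, we have $|\dot z|\le2\eps$. The kinetic part of
$F[z]$ is therefore at most $8hN$. On $[D-N,D]$ both $t$ and $t+z$ are
at least $2^m$, so \eqref{eprop} gives
$|e(t+z)-e(t)|\le8\alpha\eta h\le h$. Finally, $\pi_j[z]=0$ when
$j+1\le D-N$, which leaves at most $N$ nonzero terms. Altogether,
\[
F[z]\le10hN .
\]

To bound $F[u]$ from below, we use the monotonicity of $e$,
\eqref{eprop} and $|u(t)|\le\sqrt{tB}$:
\begin{align*}
\int_0^D\bigl(e(t+u)-e(t)\bigr)dt
&\le4\alpha\eps\int_0^D\frac{|u|}t\,dt\le8\alpha\eps\sqrt{BD}\\
&\le\frac B8+128\alpha^2hD\le\frac B8+hN .
\end{align*}
The last inequality holds because $512\alpha^2=\eta$. If $h$ is below a
threshold independent of $m$ and $M$, the error term in \eqref{Fcomp} is
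at most $hN+B/8$. Since $w\ge1$, we conclude that
\begin{equation}
\label{key}
B+h\sum_j\pi_j[u]\le48hN .
\end{equation}
In particular, for $0\le t\le2^{m+1}$,
\begin{equation}
\label{small}
\int_0^{2^{m+1}}\dot u^2<h2^m,\quad
|u(t)|\le\sqrt{96\eta}\,\eps2^m\le\frac{P_m}4 .
\end{equation}
Moreover, if $\eps\le1/24$, then for integers $0\le i<D$
\[
|u(i+1)-u(i)|\le\sqrt B\le\sqrt{48\eps d_m}\le d_m .
\]

Suppose that $|u(i)|>d_m$ at every integer $i\in[2^m,2^{m+1}]$. By the
last inequality, these values of $u$ all have the same sign. Consider a
cell $[s,s+P_m]$ in $[2^m,2^{m+1}]$. If the sign is positive, take the
even $j$ with
\[
s+\tfrac34P_m-d_m\le j\le s+\tfrac34P_m-2 .
\]
By \eqref{small}, $j+1+u(j+1)$ lies in the last quarter of the cell. If
the sign is negative, take the even $j$ with
\[
s+\tfrac14P_m\le j\le s+\tfrac14P_m+d_m-2 .
\]
Then $j+1+u(j+1)$ lies in the first quarter. The function $U$ vanishes
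on both quarters. So in either case the cell contains $d_m/2$ indices
$j\in S$ with $\pi_j[u]\ge\frac12$. Summing over the cells,
\[
\sum_j\pi_j[u]\ge\frac{2^m}{P_m}\cdot\frac{d_m}4=\frac N{4K}=64N .
\]
This contradicts \eqref{key}, so $D_m$ exists. The induction is
complete, and \eqref{small} holds for all $m$ with $m_0\le m<M$.

\emph{Step 5: the energy.} With $y=t+u(t)$ we have, almost everywhere,
\[
H(t)=e(y)+w(y)^2\bigl(\dot u+\tfrac12\dot u^2\bigr).
\]
Where $|\dot u|\le\eps$, this gives $|H(t)-e(y)|\le5\eps$. At such
points $|\dot q|\le3$, so $|H(t)-E(t^-)|\le Ch\le\eps$ as well.

By \eqref{small} with $m=M-1$, we have $|\dot u|\le\eps$ on a subset of
$[2^{M-1},2^M]$ of positive measure, and $y\ge2^{M-2}$ there. By
\eqref{small} with $m=m_0$, we have $|\dot u|\le\eps$ on a subset of
$[0,2^{m_0}]$ of positive measure, and $y\le2^{m_0+1}$ there. From
\eqref{eprop},
\[
\osc E\ge\alpha\eps(M-m_0-3)-12\eps .
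\]
Consequently,
\begin{equation}
\label{gain}
\osc E\ge\tfrac12\alpha\eps(M-m_0)\quad\text{if }M-m_0\ge26/\alpha .
\end{equation}

\emph{Step 6: arbitrary $h$ and $T$.} Replacing $h$ by the number
$4^{-r}\in(h/4,h]$ decreases $\omega(h,T)$ by a factor of at most $4$.
So we may assume $h=4^{-r}$. Put
$M=\min\{m_1,\lfloor\log_2T\rfloor\}$. Then
\[
M-m_0\ge\min\bigl\{(\alpha\eps)^{-1},\ \log_2(T\eps)-29\bigr\}.
\]
If $h$ is small and $T\eps$ exceeds a suitable absolute constant, then
\eqref{gain} applies and gives $\osc E\ge c\min\{1,\omega(h,T)\}$. In
this case $|q_b-q_a|\le2(b-a)$. If $T\eps$ is at most that constant, we
use Proposition~\ref{prop:short} with the length $\min\{T,c_1/\eps\}$.
It gives $\osc E\ge chT\ge c\,\omega(h,T)$. The theorem follows with
$R=\max\{2,R_1\}$.
\end{proof}

We close the section with the two examples mentioned in the
introduction.

\begin{ex}
\label{ex:three}
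Let $\T=\{0,\frac12,1\}$, $L(x,v)=\frac12v^2+x$ and $q_a=q_b=0$. With
$s=q(\frac12)$ we have $I[q]=2s^2+s/2$, so the unique minimizer has
$s=-\frac18$. Its energies are $E(0)=\frac5{32}$ and
$E(\frac12)=\frac1{32}$. Thus Theorem~5 and Corollary~2 of \cite{BMT} do
not hold as stated. The change of time in their proof depends on the
trajectory, so competitors for the transformed problem need not
correspond to functions on $\T$.
\end{ex}

\begin{ex}
\label{ex:extremal}
Theorem~\ref{thm:upper} does not extend to extremals. Take \eqref{mech}
with $V(x)=(2\pi)^{-2}\cos2\pi x$, and let $h$ be small. Starting from
$q(0)=0$ and $q^\Delta(0)=4$, build $\T$ and an extremal together: put
$\mu(t)=h$ if $\cos2\pi q(t)\ge\frac12$, and $\mu(t)=h^2$ otherwise. As
long as $7\le G\le10$ we have $3<q^\Delta<5$. By \eqref{increment}, each
long step then raises $G$ by at least $h^2$, and each short step lowers
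it by at most $13h^4$. The long steps fill a fixed fraction of every
revolution. So $G$, and with it $E=G+O(h)$, grows by $1$ in time
$O(1/h)$. On such a horizon $\omega$ tends to $0$ with $h$.
\end{ex}

%-----------------------------------------

\section{AN APPLICATION: PERIODIC POTENTIALS}
\label{sec:appl}

The potential of Theorem~\ref{thm:lower} has structure on arbitrarily
large scales. When the potential is periodic, a long piece of a
trajectory can be translated by a period at no cost. Together with
Theorem~\ref{thm:upper}, this gives bounds that hold for all horizons.

\begin{theorem}[periodic potentials]
\label{thm:periodic}
Let $L$ be given by \eqref{mech}, where $V\in C^2(\R^n)$ is
$\Z^n$-periodic, and let $|q_b-q_a|\le RT$. There is $C=C(V,R)$ such
that every minimizer satisfies
\begin{equation}
\label{per1}
\osc E\le C\omega\bigl(h,\min\{T,1/h\}\bigr).
\end{equation}
If $n=1$, then every minimizer satisfies
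\begin{equation}
\label{per2}
\osc E\le C\min\{hT,\sqrt h\}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the speed is bounded.} By \eqref{EL},
\begin{equation}
\label{accel}
|q^\Delta(t)-q^\Delta(s)|\le A|t-s|,\qquad s,t\in\T^\kappa .
\end{equation}
If $t-s\ge4$, choose $s'\in\T\cap[s+1,s+2]$ and $t'\in\T\cap[t-2,t-1]$.
Let $\varphi$ be $0$ outside $(s,t)$, equal to $1$ on $[s',t']$, and
affine on $[s,s']$ and $[t',t]$. Compare $q$ with $q+k\varphi$, where
$k$ is a coordinate vector or its negative. By periodicity, the
potential term changes only on the two short intervals. If $v$ and $v'$
are the mean velocities of $q$ on these intervals, we obtain
\[
0\le k\cdot(v-v')+1+8A .
\]
With \eqref{accel}, this bounds the oscillation of $q^\Delta$. Its mean
has norm at most $R$, so $|q^\Delta|\le R'$ for some $R'=R'(V,R)$.

In particular $E$ is bounded, and we may assume that $h$ is small.
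Theorem~\ref{thm:upper} gives \eqref{per1} for $T\le1/h$ and
\eqref{per2} for $T\le1/\eps$.

\emph{Step 2: two operations on paths.} Let $Q$ and $Q'$ be
nonoverlapping intervals with endpoints in $\T$, and let $k\in\Z^n$. Let
$f$ and $g$ be paths on $Q$ and $Q'$ of speed at most $C$. Suppose that
they agree with $q$ at the left endpoints, and with $q-k$ and $q+k$,
respectively, at the right endpoints. We insert them into $q$,
translating the later one, and the part of $q$ between the two
intervals, by $\pm k$. Lattice translations do not change $I$, so
Lemma~\ref{lem:compare} gives
\begin{multline}
\label{surgery}
J_Q[q]+J_{Q'}[q]\\
\le J_Q[f]+J_{Q'}[g]+Ch(|Q|+|Q'|).
\end{multline}

Next, consider a path $y$ of duration $\ell_0$ and mean energy $\bar H$.
Rescale its time linearly to the duration $\ell_0+\tau$, where
$|\tau|\le\ell_0/2$. With $\lambda=1+\tau/\ell_0$, the kinetic integral
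is divided by $\lambda$ and the potential integral is multiplied by
$\lambda$. The change in the action is therefore at most
\begin{equation}
\label{rescale}
-\tau\bar H+(\tau/\ell_0)^2\int|\dot y|^2\,dt .
\end{equation}

\emph{Step 3: proof of \eqref{per1}.} Let $T>\ell=1/h$. Partition
$[a,b]$ by points of $\T$ into intervals with lengths in $[\ell,3\ell]$.
By \eqref{pointwise}, it suffices to prove $H_Q-H_{Q'}\le C\eps$ for any
two of them, $Q=[s,t]$ and $Q'=[s',t']$.

Put $\tau=1/\eps$, and let $k$ be a lattice point nearest to
$q(s+\tau)-q(s)$. The path $f$ goes from $q(s)$ to $q(s+\tau)-k$ along a
segment in unit time. It then follows $(q-k)|_{[s+\tau,t]}$, with the
duration increased by $\tau-1$.

The path $g$ goes from $q(s')$ to a nearest lattice translate of $q(s)$
along a segment in unit time. It follows the corresponding translate of
$q|_{[s,s+\tau]}$, and then goes to $q(s')+k$ along a segment in unit
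time. Finally it follows $(q+k)|_{Q'}$, with the duration decreased by
$\tau+2$.

The three segments have bounded lengths. Also $\tau^2/\ell=h\ell=1$. So
\eqref{surgery} and \eqref{rescale} give
\[
0\le-(\tau-1)H_{[s+\tau,t]}+(\tau+2)H_{Q'}+C .
\]
Since $H$ is bounded, $H_{[s+\tau,t]}=H_Q+O(\tau/\ell)$. Hence
$\tau(H_Q-H_{Q'})\le C$, as required.

\emph{Step 4: proof of \eqref{per2}.} Let $n=1$ and $T>\ell=1/\eps$.
Adding a constant to $V$, we may assume $\max V=0$. Partition $[a,b]$ as
in Step 3, with the new value of $\ell$. By Lemma~\ref{lem:drift} and
\eqref{HE}, on each interval the values of $E$ and the essential values
of $H$ lie within $C\eps$ of one another. For two intervals $Q,Q'$ of
the partition, write
\[
m=\operatorname*{ess\,sup}_{Q'}H,\qquad
m_*=\operatorname*{ess\,inf}_QH=m+\Lambda\eps .
\]
It suffices to bound $\Lambda$ from above, and we may assume that
$\Lambda$ is large. Let $X$ and $X'$ be the absolute values of the
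increments of $q$ over $Q$ and $Q'$.

On $Q'$, compare $q$ with the path that moves at speed $R'+2$ to a
nearest maximum point of $V$, waits there, and moves at the same speed
to the final value. By \eqref{almost}, $J_{Q'}[q]\le C(1+X')$. Since
$V\le0$, this gives
\begin{equation}
\label{slow}
\int_{Q'}\dot q^2\le C(1+X'),\quad-\int_{Q'}H\le C(1+X').
\end{equation}
If $X'\le1$, it follows that $m\ge-C\eps$. If $X'>1$, then $q$ meets a
maximum point of $V$, and $H\ge V(q)$ gives $m\ge0$. In both cases
$m_*\ge\eps$, because $\Lambda$ is large.

Almost everywhere on $Q$ we now have $\dot q^2\ge2(m_*-V(q))\ge2\eps$.
By \eqref{accel}, $|\dot q(t)-\dot q(s)|\le A(|t-s|+h)$ for almost all
$s,t$. So for small $h$ the velocity does not change sign on $Q$.
Therefore
\[
X\ge\ell\sqrt{2\eps}\ge12,\qquad\int_Q\dot q^2\le R'X .
\]

Put $\Phi(x)=\int_0^x(2(m_*-V))^{-1/2}$. The function $\Phi\circ q$ is
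monotone with speed at least $1$ on $Q$, and has speed at most $1$ on
$Q'$. Since $\Phi(x+1)=\Phi(x)+\Phi(1)$, we get
\[
(X'-1)\Phi(1)\le3\ell\le3(X+1)\Phi(1).
\]
With \eqref{slow}, this shows that $\int_{Q'}\dot q^2\le CX$.

The points congruent to $q(\min Q')$ modulo $1$ cut out of $q|_Q$ at
least $X-2\ge X/2$ arcs of unit displacement. The quickest of them has a
duration $\tau$ with
\[
1/R'\le\tau\le2|Q|/X\le6\ell/X .
\]
To obtain $f$, delete this arc from $q|_Q$, join the two remaining
pieces by a unit translation, and increase the duration by $\tau$. To
obtain $g$, follow first a translate of the arc, and then a translate of
$q|_{Q'}$ with the duration decreased by $\tau$. Both rescalings are
allowed, since $X\ge12$. By \eqref{surgery} and \eqref{rescale},
\begin{align*}
0&\le-\tau m_*+\tau m+C(\tau/\ell)^2X+Ch\ell\\
&\le\eps\,(-\Lambda\tau+C\tau+C).
\end{align*}
As $\tau\ge1/R'$, we conclude that $\Lambda\le C$.
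\end{proof}

Proposition~\ref{prop:short}, applied with the length
$\min\{T,c_1/\sqrt h\}$, shows that \eqref{per2} is sharp for each
individual potential.

\begin{corollary}[scalar periodic potentials]
Let $V\in C^2(\R)$ be nonconstant and $1$-periodic, and fix
$R\ge R_1(V)$. For all small $h$ and all $T\ge1$, consider the supremum
of $\osc E$ over all minimizers for \eqref{mech}, on all time scales
with $\mu\le h$ and $1\le b-a\le T$, and with $|q_b-q_a|\le R(b-a)$.
This supremum lies between two positive constant multiples of
$\min\{hT,\sqrt h\}$.
\end{corollary}

For the pendulum of Example~\ref{ex:extremal}, an extremal can thus gain
a unit of energy, while a minimizer of bounded mean velocity gains at
most $C\sqrt h$ on any horizon.

%-----------------------------------------

\section{CONCLUSION AND FUTURE WORK}

The second Erdmann condition is not an identity on time scales. Under
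(H), it holds for global minimizers of bounded speed with an error of
order $\sqrt h\log(1+T\sqrt h)$. One smooth mechanical Lagrangian shows
that this order cannot be lowered until the error reaches a constant.
The estimate separates minimizers from extremals, whose energy can drift
linearly in time.

Several questions remain open. For periodic potentials with $n\ge2$, we
do not know whether the factor $\log(1/h)$ allowed by \eqref{per1} is
necessary. The potential of Theorem~\ref{thm:lower} is not analytic, and
it would be interesting to find the sharp order for analytic or
quasi-periodic potentials. Finally, our proofs use competitors that move
far from the minimizer. They give nothing beyond Lemma~\ref{lem:drift}
for the weak local minimizers considered in \cite{BMT}.

%-----------------------------------------

\end{document}
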